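\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\poly}{poly}

\title{Three Positions per Center Suffice for\\
       Exponentially Many $k$-Means Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long can the $k$-means method run if every cluster is confined to $r$
different point sets? Counting clusterings gives a bound of $r^k$ iterations.
In their smoothed analysis of the method, Manthey and R\"oglin~\cite{MR} showed
that this bound is far from the truth for $r=2$: on perturbed inputs, such a
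sequence has fewer than four iterations, whatever $k$ and the dimension are.

We show that nothing of the kind holds for $r=3$. We construct $O(k)$
unweighted points in the plane and an initial clustering from which $k$-means
takes $2^{\Omega(k)}$ iterations, although each cluster assumes at most three
sets during the entire run. Under Gaussian perturbations of standard deviation
$\sigma\le 1/k$, the construction gives such runs of length
$\min\{2^k,1/\sigma\}^{\Omega(1)}$ with high probability. This is optimal up to
the constant in the exponent.

The dimension cannot be lowered either: on the line, with a fixed tie-breaking
order, three non-empty sets per cluster allow only $O(k^2)$ iterations.
\end{abstract}

\section{Introduction}

Lloyd's $k$-means method~\cite{Lloyd} alternates between two steps: points
join their nearest centers, and centers move to the means of their clusters.
It needs exponentially many iterations in the worst case~\cite{Vattani}, but
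only polynomially many in expectation once the input is subject to Gaussian
noise~\cite{AMR}.

The smoothed analyses~\cite{AV-ICP,MR,AMR} share an argument for iterations in
which few points move. If one cluster passes through three different sets
whose means nearly coincide, then the few points that it has gained or lost
nearly satisfy a linear relation, and noise makes this unlikely. To use the
argument, one has to know how long it takes until some cluster reaches a third
set. Arthur and Vassilvitskii~\cite{AV-ICP} waited for $2^k$ iterations.
Manthey and R\"oglin~\cite[Lemma~4.1]{MR} proved that four iterations are
enough, in any dimension. This \emph{epoch lemma} is needed for their bound of
$\poly(n^{\sqrt k},1/\sigma)$, which has no room for a factor of $2^k$.

The lemma suggests that a long run requires some cluster to pass through many
sets. Already the next case would be of use, since a fourth set would supply a
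second linear relation. The purpose of this paper is to find out how far the
lemma extends. The answer is that it stops at once. Passing from two sets per
cluster to three changes the length of the longest run from constant to
exponential, in every dimension except the first.

\subsection{$k$-Means Method and Epochs}

A \emph{clustering} of $n$ points in $\mathbb R^d$ is a partition into labeled
clusters $\mathcal C_1,\dots,\mathcal C_k$. The \emph{center} of a cluster is
the mean of its points. An \emph{iteration} computes all centers and then
reassigns all points simultaneously, each to the cluster with the nearest
center. Ties are resolved by a fixed order of the clusters. The method stops
when the clustering no longer changes, and we count only the iterations that
change it. A cluster is \emph{active} in an iteration if its set changes.

An \emph{$r$-epoch of length $T$} consists of $T$ consecutive iterations such
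that, in the $T+1$ clusterings involved, each cluster is non-empty and assumes
at most $r$ different sets. In particular, each center takes at most $r$
positions. On perturbed inputs, different sets have different means almost
surely, so counting sets is the same as counting positions. The epochs
of~\cite{MR} are the $2$-epochs. As no clustering repeats, every $r$-epoch has
length less than $r^k$.

\subsection{Related Work}

Har-Peled and Sadri~\cite{HS} gave a linear lower bound for $k$-means on the
line, and upper bounds that depend on the spread of the points. Arthur and
Vassilvitskii~\cite{AV-slow} proved the first superpolynomial lower bound,
$2^{\Omega(\sqrt n)}$, by adding gadgets that reset an instance after it has
finished.

The closest earlier result is Vattani's lower bound of $2^{\Omega(n)}$ in the
plane~\cite{Vattani}. He uses a chain of gadgets of geometrically increasing
size, each of which restarts the next smaller one twice. His gadgets go
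through a fixed cycle of stages, so his run is an $r$-epoch for some constant
$r$, which he does not try to minimize. We are not aware of an earlier
superpolynomial lower bound for $r=3$ in any dimension. We take the recursive
restarts, the geometric scaling, and the use of heavy points to hold centers
in place from these constructions. Manthey and van Rhijn~\cite{MvR} adapted
Vattani's scheme to the Hartigan--Wong method, and Roughgarden and
Wang~\cite{RW} showed that $k$-means can solve PSPACE-complete problems.

On the side of upper bounds, Arthur, Manthey, and R\"oglin~\cite{AMR} proved
the following. If $n$ arbitrary points of $[0,1]^d$ are perturbed by
independent Gaussians of standard deviation $\sigma$, then the expected number
of iterations, from arbitrary initial centers, is polynomial in $n$ and
$1/\sigma$.

\subsection{New Results}

Our main result is that a complete run of exponential length can be a single
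$3$-epoch.

\begin{theorem}\label{thm:main}
For every $k\ge 9$, there are $n=\Theta(k)$ distinct points in $[0,1]^2$ and
an initial clustering into $k$ clusters with the following properties.
\begin{enumerate}
\item The $k$-means method performs at least $2^{\lfloor k/9\rfloor}$
      iterations, and no tie occurs.
\item The entire run is a $3$-epoch.
\item In each iteration, at most $24$ clusters are active and $O(1)$ points
      change their cluster.
\item The sequence of clusterings stays the same if every point is moved by at
      most $2^{-Ck}$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

Thus, for all fixed $r\ge3$ and $d\ge2$, the longest $r$-epoch has length
$2^{\Theta(k)}$. By Property~4, the points can be taken in general position.
For such inputs, the epoch lemma shows that three cannot be replaced by two.
By Property~3, the example lies, for large $k$, in the very regime in
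which~\cite{MR} applies the lemma: at most $\sqrt k$ active clusters, each
exchanging at most $2d\sqrt k$ points.

Since the epoch lemma is applied to perturbed instances, one might hope that
noise rescues it for $r=3$. It does not.

\begin{theorem}\label{thm:smoothed}
There is a constant $c>0$ such that the following holds for all sufficiently
large $k$ and all $0<\sigma\le1/k$. There are $\Theta(k)$ points in $[0,1]^2$
and a partition of them into $k$ clusters such that, after a Gaussian
perturbation with standard deviation $\sigma$, the run of $k$-means from this
partition is a $3$-epoch of length at least $\min\{2^k,1/\sigma\}^{c}$ with
probability $1-e^{-\Omega(k)}$.
\end{theorem}

Only the constant $c$ can be improved here. A $3$-epoch is shorter than $3^k$,
and in this range of parameters the expected length of the whole run is
$\poly(1/\sigma)$ by~\cite{AMR}.

Our last result shows that both theorems need two dimensions.

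\begin{theorem}\label{thm:line}
For arbitrary points on the line, every $3$-epoch has length $O(k^2)$,
independently of the number of points.
\end{theorem}

\subsection{Outline}

The difficulty is that a cluster uses up its three sets by waiting for a
signal, receiving it, and passing it on. It has no set left for remembering
whether it has done so before, or for being reset. Moreover, a signal that is
merely passed on gets weaker, whereas a small gadget has to wake up a larger
one. We therefore keep the memory in \emph{piles} of points that travel among
several clusters. A strong signal lifts a pile into a cluster that holds it
only barely. An arbitrarily weak signal can release it later. The pile then
splits for exactly one iteration, and this creates a strong signal again.

Section~\ref{sec:geometry} gives the underlying plane configuration. In
Section~\ref{sec:states}, we turn it into a point set on which $k$-means obeys
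four simple rules. Section~\ref{sec:run} derives the long run from these
rules. Section~\ref{sec:line} treats the line and is independent of the
construction. The three theorems are proved in Section~\ref{sec:proofs}.

\subsection{Preliminaries}

The instance has levels $0,\dots,m$, with nine clusters in each. Level $j$ is a
copy of one template, scaled about the origin by $\rho^j$. Here $\rho$ is a
large integer, and $h=1/\rho$. We write $X_j$ for the copy of an object $X$ in
level $j$. When the level is understood, we omit the index, divide all
coordinates by $\rho^j$, and write $X^-=hX$ and $X^+=\rho X$ for the copies in
the two adjacent levels.

A point of integer weight $w$ stands for $w$ coincident points. They are
separated in Section~\ref{sec:proofs}. There is a second parameter $\eps>0$.
We first choose $\rho$ large enough and then $\eps$ small enough. Neither
choice depends on $m$.

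\section{A Self-Similar Configuration}\label{sec:geometry}

The template has nine \emph{sites}, near which the centers will stay, and six
\emph{spots}, near which the points that change clusters will lie. Their
positions depend on $h$. For $h=0$, the sites are
\begin{gather*}
R=(9,9),\quad U=(3,9),\quad G=(4,8),\quad H=(0,10),\quad S=(-5,12),\\
U'=(-4,8),\quad G'=(-12,8),\quad H'=(-9,-7),\quad S'=(-19,4).
\end{gather*}
The spots, and the sites that we call their \emph{neighbors}, are as follows.
\[
\begin{array}{ll@{\qquad\qquad}ll}
\toprule
\text{spot}&\text{neighbors}&\text{spot}&\text{neighbors}\\
\midrule
A=(0,5)   & U,\ G,\ U',\ H,\ S^-   & a=(6,13)      & R,\ U\\
A'=(-8,1) & U',\ G',\ H',\ S'^{-}  & q=(-8.5,10)   & G',\ S\\
p=(8,1)   & R,\ G,\ R^-            & q'=(-15.5,6)  & G',\ S'\\
\bottomrule
\end{array}
\]
In level $0$, we omit the spot $p$ and the neighbors $S^-$ and $S'^-$. The
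squared distances for $h=0$ are listed below. In the last two rows, $1/4$ has
to be added to every entry.
\[
\begin{array}{c|rrrrrrrrr|r}
 &R&U&G&H&S&U'&G'&H'&S'&\text{origin}\\ \hline
A &97&\mathbf{25}&\mathbf{25}&\mathbf{25}&74&\mathbf{25}&153&225&362&\mathbf{25}\\
A'&353&185&193&145&130&\mathbf{65}&\mathbf{65}&\mathbf{65}&130&\mathbf{65}\\
p &\mathbf{65}&89&\mathbf{65}&145&290&193&449&353&738&\mathbf{65}\\
a &\mathbf{25}&\mathbf{25}&29&45&122&125&349&625&706&205\\
q &307&133&160&72&\mathbf{16}&24&\mathbf{16}&289&146&172\\
q'&609&351&384&256&146&136&\mathbf{16}&211&\mathbf{16}&276
\end{array}
\]

For small $h>0$, we adjust the template so that every spot is exactly
equidistant from its neighbors. The points $R$, $G'$, $S$, $S'$, and $A$ stay
where they are. Note that $G'$ is the midpoint of $S$ and $S'$, and that
$S-G'=(7,4)$ is orthogonal to $(4,-7)$.
\begin{enumerate}
\item Let $A'$ be the point of the line $G'+\mathbb R\cdot(4,-7)$ that is
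      equidistant from $G'$ and $S'^-$. Let $p$ be the projection of $(8,1)$
      onto the bisector of $R$ and $R^-$.
\item Draw the circles about $A$, $A'$, and $p$ through $S^-$, $S'^-$, and
      $R^-$, respectively. Let $G$ be the intersection of the first and the
      third circle near $(4,8)$. Let $U'$ be the intersection of the first and
      the second near $(-4,8)$. Project $U$ and $H$ radially onto the first
      circle, and $H'$ onto the second.
\item Let $a$ be the projection of $(6,13)$ onto the bisector of $R$ and $U$,
      and let
      \begin{equation}\label{eq:q}
        q=\frac{G'+S}2+\frac{h^2}4(A'-G'),\qquad
        q'=\frac{G'+S'}2+\frac{h^2}4(A'-G').
      \end{equation}
\end{enumerate}
All intersections used here are transversal at $h=0$. Hence the points are well
defined for small $h$ and tend to the listed positions as $h\to0$. Let
$\rad(x)$ be the common distance of a spot $x$ from its neighbors.

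\begin{lemma}\label{lem:geometry}
For every sufficiently large $\rho$, there is a $\gamma_0>0$, independent of
$m$, with the following properties. If a site $X_i$ is not a neighbor of a spot
$x_j$, then $\norm{x_j-X_i}\ge\rad(x_j)+\gamma_0\rho^{\max\{i,j\}}$. Two
different sites of levels $i$ and $j$ have distance at least
$\gamma_0\rho^{\max\{i,j\}}$.
\end{lemma}

\begin{proof}
The sites of the template are distinct and have norms between $8$ and $20$.
This gives the second claim, and it gives the first one for $i>j$. For $i=j$,
the first claim follows from the table by continuity.

Let $i<j$, and use the coordinates of level $j$. All sites of lower levels are
within distance $20h$ of the origin. For $x\in\{a,q,q'\}$, the last column of
the table therefore proves the claim. For $x\in\{A,A',p\}$, we use
\[
  \norm{x-X^-}^2=\norm x^2-2h\ip xX+O(h^2).
\]
For $h=0$, the inner products $\ip xX$ are
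\[
\begin{array}{c|rrrrrrrrr}
 &R&U&G&H&S&U'&G'&H'&S'\\ \hline
A &45&45&40&50&\mathbf{60}&40&40&-35&20\\
A'&-63&-15&-24&10&52&40&104&65&\mathbf{156}\\
p &\mathbf{81}&33&40&10&-28&-24&-88&-79&-148
\end{array}
\]
In each row, the neighbor of $x$ is the unique maximizer, which settles
$i=j-1$. The maximum is positive, so $\rad(x)\le\norm x-\Omega(h)$. This
settles $i\le j-2$, because those sites are within distance $20h^2$ of the
origin.
\end{proof}

\section{Clusters with Three States}\label{sec:states}

Each site $X$ gives rise to one cluster, which we also call $X$. It contains a
very heavy \emph{anchor}, which never leaves, and some weighted points called
\emph{tokens}. We first describe the tokens and a first-order model of their
behavior. Then we show that $k$-means follows the model.

\subsection{Tokens and States}

There are two kinds of tokens.

A \emph{key} lies at each of the spots $p$, $a$, $q$, and $q'$ and is named
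after it. The weights of the keys are $1$, $240$, $\rho^2$, and $\rho^2$, and
their \emph{homes} are $R^-$, $U$, $S$, and $S'$, respectively.

A \emph{pile} lies at each of the spots $A$ and $A'$ and is named after it.
Pile $A$ consists of three tokens $u_1,u_2,v$, each of weight $40$. Their
\emph{outlets} are $G$, $U'$, and $H$, respectively. Pile $A'$ consists of two
tokens $u',v'$, each of weight $1$, with outlets $G'$ and $H'$. We call $U$ the
\emph{lifter}, $S^-$ the \emph{trigger}, and $H$ the \emph{holder} of $A$. For
$A'$, these roles are played by $U'$, $S'^-$, and $H'$.

Table~\ref{tab:states} lists three sets of tokens for every cluster. These are
its \emph{states}. It also gives a number $\lambda_X$, which will be inversely
proportional to the weight of the anchor. In levels $0$ and $m$, tokens that do
not exist are left out, and the states ``$G_0$ loaded'', ``$R_m$ armed'',
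``$S_m$ loaded'', and ``$S'_m$ loaded'' are discarded. A clustering is
\emph{regular} if each cluster consists of its own anchor and the tokens of
one of its states.

\begin{table}[ht]
\[
\begin{array}{ccccc}
\toprule
X&\text{at rest}&\text{armed}&\text{loaded}&\lambda_X\\
\midrule
R &\{p^+\}  &\emptyset&\{p^+,a,p\}    &10^4h\\
U &\{a\}    &\emptyset&\{a\}\cup A    &6\\
G &\emptyset&\{u_1\}  &\{p\}          &1\\
H &\emptyset&\{v\}    &A              &5\\
U'&\emptyset&\{u_2\}  &A'             &4\\
G'&\emptyset&\{u'\}   &\{q,q'\}       &1\\
H'&\emptyset&\{v'\}   &A'             &2\\
S &\{q\}    &\emptyset&\{q\}\cup A^+  &h^5\\
S'&\{q'\}   &\emptyset&\{q'\}\cup A'^+&h^5\\
\bottomrule
\end{array}
\]
\caption{The three states of each cluster.}\label{tab:states}
\end{table}

\subsection{Costs}

In formulas, a token $y$ stands for its spot, and $w_y$ is its weight. Suppose
that cluster $X$ holds the set $Y$ of tokens, and let $Y_0$ be its set at rest.
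Its \emph{moment} is
\[
  \mu_X=\sum_{y\in Y}w_y(y-X)-\sum_{y\in Y_0}w_y(y-X).
\]
For a spot $x$ and a neighbor $X$ we define, in the coordinates of the level of
$x$,
\begin{equation}\label{eq:cost}
  \cost(x,X)=\beta(x,X)-\lambda_X\ip{x-X}{\mu_X}.
\end{equation}
The cost of a key at $X$ is the cost of its spot. The cost of a pile token with
outlet $Z$ is the cost of its spot plus $h^5\norm{X-Z}^2$.

The \emph{biases} $\beta$ are
\begin{gather*}
\beta(p,R)=\beta(p,G)=100,\qquad \beta(a,R)=50000,\\
\beta(q,G')=\beta(q',G')=12h^2,\qquad \beta(A,S^-)=\beta(A',S'^-)=h^4.
\end{gather*}
We choose $\beta(A,U)$ and $\beta(A',U')$ so that the cost~\eqref{eq:cost} of a
pile at its loaded lifter is exactly $-h^4$ in levels $j\ge1$ and exactly
$+h^4$ in level $0$. All other biases are zero.

\begin{lemma}\label{lem:rules}
Let $\rho$ be sufficiently large, and consider a regular clustering. In each of
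the following cases, the cluster named is the unique cheapest neighbor of the
token.
\begin{description}
\item[(K)] For a key: its home if none of its other neighbors is armed, and
      the armed one if exactly one of them is.
\item[(P1)] For a pile token whose lifter is armed: the lifter.
\item[(P2)] For a pile token whose lifter is not armed and whose holder is not
      at rest: the holder.
\item[(P3)] For a pile token whose lifter is not armed, if all outlets of its
      pile are at rest: the trigger if it is armed; otherwise the lifter if it
      is loaded and the level is not $0$; otherwise the outlet of the token.
\end{description}
\end{lemma}

\begin{proof}
We claim that the costs~\eqref{eq:cost} are those in Table~\ref{tab:costs}.
There, a non-zero entry $\alpha h^i$ stands for $(\alpha+o(1))h^i$ as $h\to0$,
and zeros are exact.

\begin{table}[ht]
\[
\begin{array}{clrrr}
\toprule
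\text{spot}&\text{neighbor}&\text{at rest}&\text{armed}&\text{loaded}\\
\midrule
p   &R^-\text{ (home)}      &0     &O(h)    &O(h)\\
    &R                      &100   &-159900 &100\\
    &G                      &100   &-100    &35\\
\midrule
a   &U\text{ (home)}        &0     &36000   &18000\\
    &R                      &50000 &-150000 &50000\\
\midrule
q,q'&\text{home}            &0     &O(h^3)  &O(h^3)\\
    &G'                     &12h^2 &-\frac{17}4h^2&\frac{31}8h^2\\
\midrule
A   &U\text{ (lifter)}      &18000 &-18000  &\mp h^4\\
    &S^-\text{ (trigger)}   &h^4   &-9h^4   &h^4\\
    &G                      &0     &-1000   &-5\\
    &U'                     &0     &-4000   &-40\\
    &H\text{ (holder)}      &0     &-5000   &-15000\\
\midrule
A'  &U'\text{ (lifter)}     &520   &-280    &\mp h^4\\
    &S'^-\text{ (trigger)}  &h^4   &-25h^4  &h^4\\
    &G'                     &0     &-65     &-\frac{65}2\\
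    &H'\text{ (holder)}     &0     &-130    &-260\\
\bottomrule
\end{array}
\]
\caption{The cost of a spot at a neighbor, by the state of that neighbor.}
\label{tab:costs}
\end{table}

Besides the squared radii, we need the following inner products at $h=0$:
\begin{gather*}
\ip{A-U}{a-U}=-25,\qquad \ip{A-G}{p-G}=\ip{A-U'}{A'-U'}=5,\\
\ip{a-R}{p}=-20,\quad \ip{p-R}{p}=-16,\quad
\ip{A}{S-q}=10,\quad \ip{A'}{S'-q'}=26.
\end{gather*}
The moment of a cluster at rest is zero. In the other two states, the vectors
$\lambda_X\mu_X$ are
\[
\begin{array}{cll}
X&\text{armed}&\text{loaded}\\ \hline
R   &-10^4p+O(h)  &O(h)\\
U   &-1440(a-U)   &720(A-U)\\
G   &40(A-G)      &p-G\\
H   &200(A-H)     &600(A-H)\\
U'  &160(A-U')    &8(A'-U')\\
G'  &A'-G'        &\frac12(A'-G')\\
H'  &2(A'-H')     &4(A'-H')\\
S,\,S'&O(h^3)     &O(h^4)\\
R^- &O(h)         &O(h^2)\\
S^- &h^4(S-q)     &O(h^5)\\
S'^-&h^4(S'-q')   &O(h^5)
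\end{array}
\]
For the loaded state of $G'$, we have used~\eqref{eq:q}: the two heavy keys
almost balance, and $\rho^2(q+q'-2G')=\frac12(A'-G')$. Equation~\eqref{eq:q}
also yields
\[
  \ip{q-G'}{A'-G'}=\ip{q'-G'}{A'-G'}=\tfrac{h^2}4\norm{A'-G'}^2
  =\bigl(\tfrac{65}4+o(1)\bigr)h^2.
\]
Substituting these values into~\eqref{eq:cost} gives Table~\ref{tab:costs}.

For a key, every neighbor other than its home is cheaper than the home when
armed and more expensive otherwise, whatever the state of the home is. This
proves (K). For a pile, the armed lifter has the smallest entry, and the next
two smallest belong to the holder. This proves (P1) and (P2). In the situation
of (P3), a token has cost $0$ at its own outlet and a positive cost at the
other outlets. The only negative costs that can occur are those of the armed
trigger and, above level $0$, of the loaded lifter. The former is the smaller
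one. The additional term $O(h^5)$ affects none of the comparisons that involve
the trigger or the lifter.
\end{proof}

\subsection{The Point Set}

From now on, $\rho$ is fixed, and constants in $O(\cdot)$ may depend on it. We
realize the biases by slightly displacing the sites and the tokens.

\begin{lemma}\label{lem:realize}
There is a constant $\gamma>0$ such that, for every $m$, the tokens and anchors
can be placed in the disk of radius $21\rho^m$ about the origin, with integer
anchor weights $O(1)$, so that the following holds in every regular clustering.
Every anchor is closest to the center of its own cluster. Every token that has
a unique cheapest neighbor is closest to the center of that neighbor. In both
cases, all other centers are farther away by at least $\gamma$.
\end{lemma}

\begin{proof}
We first choose vectors $\xi_X$ for the sites and $\xi_x$ for the tokens. Each
equation below is read in the coordinates of the level of the spot involved.

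For a site $X$, we require $\ip{X-B}{\xi_X}=\beta(B,X)$ for every pile $B$ that
has $X$ as a neighbor. Only $U'$ is a neighbor of two piles, and $U'-A$ and
$U'-A'$ are linearly independent. So these equations can be solved.

For a token $x$ of pile $B$ with outlet $Z$, let $\xi_x=2h^5(Z-B)$. Since
$\norm{X-B}=\norm{Z-B}=\rad(B)$ for every neighbor $X$, we get
\begin{equation}\label{eq:pilebias}
  \ip{B-X}{\xi_x-\xi_X}=\beta(B,X)+h^5\norm{X-Z}^2-2h^5\rad(B)^2.
\end{equation}
For a key $x$, we choose $\xi_x$ so that
\begin{equation}\label{eq:keybias}
  \ip{x-X}{\xi_x-\xi_X}-\beta(x,X)\quad\text{is the same for all neighbors }X.
\end{equation}
This prescribes $\ip{X-\tilde X}{\xi_x}$, where $\tilde X$ is the home and $X$
is any other neighbor. It is possible because $a$, $q$, and $q'$ have two
neighbors each and the three neighbors of $p$ are not collinear.

We always take the solution of least norm. Up to scaling, only a bounded number
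of different systems occur. Hence every $\xi$ is $O(1)$ in the coordinates of
its level.

Let $1/\eps$ be a large multiple of $60000$. Put token $x$ at
$\hat x=x+\eps\xi_x$, and write $\hat X=X+\eps\xi_X$. The anchor of $X$ gets
the integer weight $W_X=1/(\eps\lambda_X)$ and the position
\[
  \hat X-\frac1{W_X}\sum_{y\in Y_0}w_y(\hat y-\hat X),
\]
where $Y_0$ is the set of tokens of $X$ at rest. In the state with token set
$Y$, the center of $X$ is then
\[
  c_X=\hat X+\frac{\sum_{y\in Y}w_y(\hat y-\hat X)-\sum_{y\in Y_0}w_y(\hat y-\hat X)}
                  {W_X+\sum_{y\in Y}w_y}
     =X+\eps(\xi_X+\lambda_X\mu_X)+O(\eps^2)
\]
in the coordinates of its level.

In absolute coordinates, the anchors, centers, and tokens of level $j$ are thus
within $O(\eps\rho^j)$ of their sites and spots. For small $\eps$,
Lemma~\ref{lem:geometry} shows that every anchor is closest to its own center,
and that every token is closer to the centers of all its neighbors than to any
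other center. Both hold with a margin of at least $\gamma_0/2$.

It remains to compare the neighbors $X$ of a token $x$. In the coordinates of
the level of $x$,
\[
  \tfrac12\norm{\hat x-c_X}^2=\tfrac12\rad(x)^2
  +\eps\bigl(\ip{x-X}{\xi_x-\xi_X}-\lambda_X\ip{x-X}{\mu_X}\bigr)+O(\eps^2).
\]
By~\eqref{eq:pilebias} and~\eqref{eq:keybias}, the coefficient of $\eps$ is the
cost of the token at $X$ plus a term that does not depend on $X$. All costs
come from a finite set that does not depend on $m$. For small $\eps$, a unique
cheapest neighbor is therefore the closest one, with a margin of $\Omega(\eps)$.
Returning to absolute coordinates multiplies this margin by $\rho^j\ge1$. We
fix such an $\eps$.
\end{proof}

\section{A Run of Exponential Length}\label{sec:run}

We now write down a sequence of clusterings and check it against
Lemma~\ref{lem:rules}. A level is \emph{idle} if its keys are at home and its
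piles are in their holders. A pile is \emph{split} if each of its tokens is in
its outlet. Let
\[
  \tau_j=13\cdot2^j-7,\qquad\text{so that}\qquad
  \tau_0=6\quad\text{and}\quad\tau_j=2\tau_{j-1}+7.
\]

A \emph{round} of level $j$ occupies a time interval $[t,t+\tau_j]$. For
$j\ge1$, let $t_1=t+1+\tau_{j-1}$ and $t_2=t_1+3+\tau_{j-1}$, so that
$t_2+3=t+\tau_j$. Such a round contains two rounds of level $j-1$, in the
intervals $[t+1,t_1]$ and $[t_1+3,t_2]$. Table~\ref{tab:round} shows where the
tokens of a level are during one of its rounds. Outside its rounds, a level is
idle.

\begin{table}[ht]
\[
\begin{array}[t]{lccl}
\multicolumn4c{\text{level }j\ge1}\\
\toprule
\text{time}&A&A'&\text{keys away}\\
\midrule
t               &H           &H'          &\\
t+1             &H           &H'          &a,p\text{ in }R\\
t+2,\dots,t_1   &U           &H'          &\\
t_1+1           &S^-         &H'          &\\
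t_1+2           &\text{split}&H'          &\\
t_1+3           &H           &U'          &p\text{ in }G\\
t_1+4,\dots,t_2 &H           &U'          &\\
t_2+1           &H           &S'^-        &\\
t_2+2           &H           &\text{split}&\\
t_2+3           &H           &H'          &q,q'\text{ in }G'\\
\bottomrule
\end{array}
\qquad
\begin{array}[t]{lccl}
\multicolumn4c{\text{level }0}\\
\toprule
\text{time}&A&A'&\text{keys away}\\
\midrule
t  &H           &H'          &\\
t+1&H           &H'          &a\text{ in }R\\
t+2&U           &H'          &\\
t+3&\text{split}&H'          &\\
t+4&H           &U'          &\\
t+5&H           &\text{split}&\\
t+6&H           &H'          &q,q'\text{ in }G'\\
\bottomrule
\end{array}
\]
\caption{A round. Keys that are not listed are at home.}\label{tab:round}
\end{table}

In words, a level lifts pile $A$ and starts the level below. When that level
finishes, it releases $A$. This lifts $A'$ and starts the level below again.
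The second finish releases $A'$, which signals the end of the round to the
level above.

Let level $m$ perform a single round in $[0,\tau_m]$, and keep every anchor in
its own cluster. By recursion, this defines a clustering $\mathcal P(t)$ for
every $t\ge1$.

\begin{lemma}\label{lem:regular}
Every $\mathcal P(t)$ is regular. For $j<m$, cluster $R_j$ is armed exactly at
the first time of each round of level $j$, and $S_j$ and $S'_j$ are armed
exactly at the last time of each such round.
\end{lemma}

\begin{proof}
The clusters $U,G,H,U',G',H'$ contain only tokens of their own level. For them,
it suffices to compare Table~\ref{tab:round} with Table~\ref{tab:states}. The
same holds for $R_m$, $S_m$, and $S'_m$.

Let $j<m$, and let $t,t_1,t_2$ refer to a round of level $j+1$. Cluster $R_j$
lacks the key $p_{j+1}$ exactly at the times $t+1$ and $t_1+3$, when the two
rounds of level $j$ begin. It holds keys of level $j$ exactly one step later,
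when $p_{j+1}$ is back. The clusters $S_j$ and $S'_j$ lack their keys exactly
at the times $t_1$ and $t_2$, when these rounds end. They hold a pile only at
time $t_1+1$ and $t_2+1$, respectively. Level $j$ is idle then, so their keys
are back. Outside the rounds of level $j+1$, all three clusters are at rest.
\end{proof}

\begin{lemma}\label{lem:run}
For every $t\ge1$, each token has a unique cheapest neighbor in
$\mathcal P(t)$, and this neighbor is its cluster in $\mathcal P(t+1)$.
\end{lemma}

\begin{proof}
Fix a level $j\ge1$. We use the notation of Table~\ref{tab:round} for one of
its rounds. Outside its rounds, none of $R,U,G,U',G'$ is armed and both holders
are loaded, so the level stays idle by (K) and (P2).

\emph{Keys.} Within the round, $R$ is armed only at time $t$, $G$ only at time
$t_1+2$, and $G'$ only at time $t_2+2$. By (K), the keys $a$ and $p$ are in $R$
at time $t+1$, the key $p$ is in $G$ at time $t_1+3$, and $q$ and $q'$ are in
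$G'$ at time $t_2+3$. In all other steps, the keys go home or stay there. (For
level $m$, the step from time $0$ to time $1$ is not part of the claim.)

\emph{Pile $A$.} Its lifter $U$ is armed only at time $t+1$. Until then, the
pile stays in $H$ by (P2), and then it moves to $U$ by (P1). From time $t+2$ to
time $t_1+1$, its outlets $G$, $U'$, and $H$ are at rest, so (P3) applies. By
Lemma~\ref{lem:regular}, the only time in this interval at which $S^-$ is armed
is $t_1$. Hence the pile stays in $U$ until time $t_1$ and then moves to $S^-$.
At time $t_1+1$, the trigger is loaded and the lifter is at rest, so the pile
splits. This arms $H$. By (P2), the pile gathers in $H$ and stays there for the
rest of the round, even when $S^-$ is armed again at time $t_2$.

\emph{Pile $A'$.} Its lifter $U'$ is armed only at time $t_1+2$. Until then,
the pile stays in $H'$ by (P2), even when $S'^-$ is armed at time $t_1$. Then
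it moves to $U'$ by (P1). From time $t_1+3$ to time $t_2+1$, its outlets $G'$
and $H'$ are at rest, and $S'^-$ is armed only at time $t_2$. By (P3), the pile
stays in $U'$ until time $t_2$, moves to $S'^-$, and splits. By (P2), it then
gathers in $H'$ and stays there.

In level $0$, the argument is the same with one exception. Since there are no
triggers and a loaded lifter does not keep its pile, (P3) splits each pile
directly after it has been lifted. This gives the right half of
Table~\ref{tab:round}.
\end{proof}

\begin{lemma}\label{lem:active}
From $\mathcal P(t)$ to $\mathcal P(t+1)$, tokens of at most two levels move.
\end{lemma}

\begin{proof}
Number each step by the time at which it ends. Let a round of level $j\ge1$ own
the steps $t+1$, $t_1+1,\dots,t_1+3$, and $t_2+1,\dots,t_2+3$. Let a round of
level $0$ own the steps $t+1,\dots,t+6$. By induction, every step in
$\{1,\dots,\tau_m\}$ has exactly one owner. By Table~\ref{tab:round}, the
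tokens of a level move only in a step that one of its rounds owns, or in the
step directly after such a step.
\end{proof}

\section{A Quadratic Bound on the Line}\label{sec:line}

Let $x_1\le\dots\le x_n$ be points on the line, and consider a $3$-epoch with
clusterings at the times $0,\dots,T$, where $T\ge6$. From time $1$ on, the
clusters are intervals, and their order does not change. We number them from
left to right. Let $c_i(t)$ be the center of cluster $i$, and let the
\emph{boundary} $b_i(t)$ be the number of points in the first $i$ clusters.
Thus $b_0=0$ and $b_k=n$. We use two monotonicity properties.
\begin{description}
\item[(M1)] The center $c_i(t)$ is a non-decreasing function of each of
      $b_{i-1}(t)$ and $b_i(t)$.
\item[(M2)] For $0<i<k$, the boundary $b_i(t+1)$ is a non-decreasing function
      of $c_i(t)+c_{i+1}(t)$.
\end{description}
Unless stated otherwise, times are in $[3,T]$. We call a cluster
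\emph{periodic} if it has the same set at any two such times that differ by
three.

\begin{lemma}\label{lem:ternary}
If $b_i$ takes three values, then clusters $i$ and $i+1$ are periodic.
\end{lemma}

\begin{proof}
Both clusters have only three sets during the epoch. So, for $t\ge1$, the value
$b_i(t)$ determines both sets, and hence $b_i(t+1)$. Therefore
$b_i(1),\dots,b_i(T)$ is an orbit of a map on a set of three elements. From its
third term on, it lies on a cycle of this map. Since three values still occur,
the cycle has length three.
\end{proof}

Join $b_{i-1}$ and $b_i$ whenever cluster $i$ is periodic. This partitions
$b_0,\dots,b_k$ into intervals, which we call \emph{blocks}. A block is
\emph{large} if it has at least two boundaries. By Lemma~\ref{lem:ternary}, the
first and the last boundary of a block, its \emph{ends}, take at most two
values each.

Consider the cluster between two consecutive blocks. Both its boundaries take
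at most two values. So it has at most one pair of sets $I,J$ such that $J$
extends $I$ strictly on both sides. If there is such a pair and $J$ has a
larger mean than $I$, we draw an arc from the left block to the right block. If
$J$ has a smaller mean, we draw the opposite arc. The result is an orientation
of a subgraph of a path.

A \emph{loop} of a block is a time interval $[s,s']$ such that the block has
the same values at $s$ and $s'$, is not constant in between, and each of its
ends changes either twice or not at all. The next lemma says that a block
cannot perform a loop by itself.

\begin{lemma}\label{lem:loop}
If $[s,s']$ is a loop of a block $B$, then some out-neighbor of $B$ is not
constant on $[s,s'-1]$.
\end{lemma}

\begin{proof}
Let $B=\{b_f,\dots,b_g\}$, and assume that all its out-neighbors are constant
on $[s,s'-1]$. Suppose that $b_g$ changes, say downwards from time $t$ to $t+1$
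and upwards from time $t'$ to $t'+1$. Then $b_g(t')<b_g(t)$. We claim that
\begin{equation}\label{eq:right}
  c_{g+1}(t')\le c_{g+1}(t).
\end{equation}
Otherwise, (M1) gives $b_{g+1}(t')>b_{g+1}(t)$. The set of cluster $g+1$ at
time $t'$ then extends its set at time $t$ on both sides and has the larger
mean. So the next block on the right is an out-neighbor of $B$, and it differs
at the times $t,t'\in[s,s'-1]$, contrary to our assumption. In the same way, if
$b_f$ moves downwards after time $\bar t$ and upwards after time $\bar t'$,
then
\begin{equation}\label{eq:left}
  c_f(\bar t')\le c_f(\bar t).
\end{equation}

If $f=g$, then \eqref{eq:right}, \eqref{eq:left}, and (M2) give
$b_g(t'+1)\le b_g(t+1)$, which is false.

Let $f<g$. We freeze the two outer centers at $z=c_f(\bar t')$ and
$z'=c_{g+1}(t)$. If an end does not change, the corresponding value is
arbitrary. Put $F(b,c)=\sum_{\nu\le b}(x_\nu-c)^2$ and
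\[
  \Psi=F(b_f,z)+\sum_{i=f+1}^{g}\bigl(F(b_i,c_i)-F(b_{i-1},c_i)\bigr)-F(b_g,z').
\]
An iteration first updates the boundaries and then the centers. For $f<i<g$,
the update of $b_i$ minimizes $F(b_i,c_i)-F(b_i,c_{i+1})$, so it does not
increase $\Psi$. The same holds for the downward move of $b_g$, since $z'$ is
the true center at that time. In the upward move of $b_g$, every point $x$ that
the boundary passes satisfies
\[
  x\le\tfrac12\bigl(c_g(t')+c_{g+1}(t')\bigr)<c_{g+1}(t')\le z'.
\]
Hence $(x-c_g(t'))^2\le(x-z')^2$, and again $\Psi$ does not increase. The moves
of $b_f$ are symmetric. Finally, updating the centers decreases $\Psi$ strictly
if one of $c_{f+1},\dots,c_g$ moves.

Since $\Psi$ has the same value at $s$ and $s'$, these centers are constant on
$[s,s']$. By (M2), every $b_i$ with $f<i<g$ is constant on $[s+1,s']$, and thus
on $[s,s']$. If $b_g$ changed, then \eqref{eq:right} and (M2) would give the
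same contradiction as above. The same holds for $b_f$ with~\eqref{eq:left}. So
$B$ is constant on $[s,s']$, which is impossible in a loop.
\end{proof}

\section{Completing the Proofs}\label{sec:proofs}

Let $\mathcal X_m$ be the point set of Lemma~\ref{lem:realize}, with every
weighted point replaced by coincident unweighted ones. It has $\Theta(m+1)$
points and $9(m+1)$ clusters. By Lemmas~\ref{lem:realize}, \ref{lem:regular},
and~\ref{lem:run}, the $k$-means method started from $\mathcal P(1)$ produces
$\mathcal P(2),\mathcal P(3),\dots$ All levels are idle from time $\tau_m+1$
on, but not at time $\tau_m$. So the run has exactly $\tau_m\ge2^{m+1}$
iterations. All its clusterings are regular, so it is a $3$-epoch.

Now move every point by at most $\gamma/5$. The mean of any fixed set then
moves by at most $\gamma/5$, and the distance from a point to a center changes
by at most $2\gamma/5$. As all assignments have a margin of $\gamma$, the
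sequence of clusterings does not change, and no tie occurs.

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\mathcal X_m$ with $m=\lfloor k/9\rfloor-1$, and make the points distinct
by moving each by at most $\gamma/10$. For each of the at most eight missing
clusters, add a singleton at one of the positions $(100i\rho^m,0)$,
$1\le i\le8$. These singletons never gain or lose a point.

Properties~1 and~2 have been shown above. The tokens of one level have bounded
total weight and at most twelve neighbors altogether, so Property~3 follows
from Lemma~\ref{lem:active}. The instance has diameter $O(\rho^m)$ and
tolerates further displacements of constant size. Scaling and translating it
into $[0,1]^2$ gives Property~4.\qed

\subsection{Proof of Theorem~\ref{thm:smoothed}}

Scale $\mathcal X_m$ by $1/(1000\rho^m)$ and translate it into $[0,1/10]^2$.
Its run then tolerates displacements of $\gamma\rho^{-m}/5000$. Let $m$ be the
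largest integer with
\[
  9(m+1)\le k\qquad\text{and}\qquad\sqrt\sigma\le\gamma\rho^{-m}/5000.
\]
Since $\sigma\le1/k$ and $k$ is large, we have
$m\ge c\log_2\min\{2^k,1/\sigma\}$ for a constant $c>0$. Add $k-9(m+1)$ points
at $(1,1)$, each as a cluster of its own.

A planar Gaussian vector with standard deviation $\sigma$ is longer than
$\sqrt\sigma$ with probability $e^{-1/(2\sigma)}\le e^{-k/2}$. So, with
probability $1-O(k)e^{-k/2}$, no point moves by more than $\sqrt\sigma$. The
added points are distinct almost surely and far from all others, so they remain
singletons. The remaining points go through
$\mathcal P(1),\dots,\mathcal P(\tau_m+1)$, and $\tau_m\ge2^m$.\qed

\subsection{Proof of Theorem~\ref{thm:line}}

We use the notation of Section~\ref{sec:line}. Let $N(B)$ be the number of
iterations between the times $3$ and $T$ in which block $B$ changes.

Suppose that $B$ is a single boundary and changes directly after the times
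$s_1<s_2<\cdots$. Then each $[s_\nu,s_{\nu+1}+1]$ is a loop. By
Lemma~\ref{lem:loop}, some out-neighbor changes between the times $s_\nu$ and
$s_{\nu+1}$. Therefore,
\[
  N(B)\le1+\sum_{B\to B'}N(B').
\]
This inequality is trivially true for constant blocks as well. In an oriented
path, the sets of blocks reachable from two different out-neighbors of $B$ are
disjoint. By induction, $N(B)$ is thus at most the number of blocks reachable
from $B$, including $B$ itself, provided that every large block among them is
constant.

If all large blocks are constant, we obtain $T-3\le\sum_BN(B)\le(k+1)^2$.

Otherwise, choose a non-constant large block $B$ from which no other such block
can be reached. All its boundaries have period three, and its ends take at most
two values. So every interval $[s,s+3]\subseteq[3,T]$ is a loop of $B$. Now
Lemma~\ref{lem:loop} gives
\[
  \lfloor(T-3)/3\rfloor\le\sum_{B\to B'}N(B')\le k.
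\]
In both cases, $T=O(k^2)$.\qed

\section{Conclusions}

The epoch lemma of Manthey and R\"oglin marks an exact threshold. On inputs in
general position, two sets per cluster allow a constant number of iterations.
Three sets allow $O(k^2)$ iterations on the line and $2^{\Theta(k)}$ in every
higher dimension. Long $3$-epochs survive small perturbations and need only a
constant number of active clusters. A smoothed analysis can therefore not count
on seeing a fourth set of some cluster within a bounded number of iterations.

We have not optimized any constants, and the one in $n=\Theta(k)$ is very
large. The exponential growth rate of the longest $3$-epoch lies between
$2^{1/9}$ and $3$, and we do not know its value or whether it depends on the
dimension. We also do not know whether the quadratic bound on the line is
tight. Finally, on degenerate inputs different sets can have the same mean.
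This leaves open how long a run on such an input can be if every center takes
only two positions while the number of sets is unrestricted.

\end{document}
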